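# Sharp a priori finite element error estimates for optimal control of the obstacle problem on convex polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear finite elements on quasi-uniform meshes for optimal control of the obstacle problem in a convex polygon or polyhedron. The obstacle lies in $W^{2,\infty}$, and the control is discretized variationally. The optimal values converge with order $h^2|\log h|$. Every local solution with quadratic growth is approximated by discrete local solutions with order $h|\log h|^{1/2}$. No discrete maximum principle is needed, and the contact set may reach the boundary. An example with smooth data shows that the rate for the controls cannot be improved in either dimension.

## 1 Introduction

This paper deals with the finite element (FE) approximation of the problem

$$\left.\begin{aligned}\min\quad &J(y,u):=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2\\ \text{s.t.}\quad &y\in K,\quad \int_\Omega\nabla y\cdot\nabla(v-y)\,dx\ge\int_\Omega u(v-y)\,dx\quad\forall v\in K,\end{aligned}\right\}\tag{P}$$

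where $K:=\{v\in H_0^1(\Omega):v\ge\psi\}$. The domain is a convex polygon or polyhedron with boundary $\Gamma$, and $\psi\in W^{2,\infty}(\Omega)$. We determine the worst-case order with which linear elements on quasi-uniform meshes approximate optimal controls that satisfy a quadratic growth condition.

The first rates for (P) are due to Meyer and Thoma [2013]. Their main result, Theorem 5.7, turns an assumed $L^2$-estimate of order $h^\alpha$ for the obstacle problem into the order $h^{\min\{1,\alpha/2\}}$ for such controls. They verify the assumption by the method of Nitsche [1977], which requires a discrete maximum principle. In the plane this gives $h^{1-\epsilon}$, provided that $\psi|_\Gamma<0$ or that no angle of $\Omega$ exceeds $\pi/2$. In three dimensions, with $\psi|_\Gamma<0$, it gives $h^{3/4}$ up to a logarithm. For a discontinuous Galerkin method, Antil et al. [2023] obtain $h^{1/2-\epsilon}$, and $h^{1-\epsilon}$ for interior tracking under additional regularity.

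The main difficulty is the $L^2$-error of the state equation, since the Aubin–Nitsche argument does not extend to it, see Christof and Meyer [2018]. For penalized schemes, nearly second order estimates without a discrete maximum principle were proved by Nochetto [1988] on smooth domains and by Hafemeyer et al. [2018] on convex polytopes with $\psi|_\Gamma<0$.

For the scheme of Meyer and Thoma, and under their standing assumptions (Assumptions 2.1 and 3.1 below), we prove the following in two and three dimensions.

- Under quadratic growth, the $L^2$-error of the control and the $H^1$-error of the state are $O(h|\log h|^{1/2})$ (Theorem 4.4).
- Without any growth condition, the error of the optimal value is $O(h^2|\log h|)$ (Corollary 4.5).
- There are smooth data with quadratic growth, and a family of meshes, for which every discrete local solution has control error at least $c\,h|\log h|^{1/2}$ (Theorem 5.2).

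The upper bounds rest on an $L^2$-estimate for the obstacle problem that treats the bounded and unbounded parts of the control separately. The unbounded part is then absorbed by the objective. Boundedness of optimal controls was used earlier by Casas et al. [2014] to improve rates for state constrained problems.

Several tools are borrowed. Applying the continuous maximum principle to a reconstruction of the discrete solution is an idea from the a posteriori analysis of Nochetto et al. [2003]. We also use the interpolant of Chen and Nochetto [2000], and the superapproximation and dyadic techniques of Nitsche and Schatz [1974] and Schatz and Wahlbin [1977]. The meshes of our example repeat periodically a type of defect that produces logarithms in pointwise errors for the Poisson equation, cf. Haverkamp [1984] and Kopteva [2019].

Sections 2 and 3 contain the setting and the discretization. Section 4 proves the upper bounds and Section 5 the lower bound. The estimate for the obstacle problem is proved in Appendix A.

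## 2 Preliminaries

**2.1. Notation and assumptions.** The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. We set $a(v,w):=(\nabla v,\nabla w)$ and $\delta(x):=\operatorname{dist}(x,\Gamma)$. The generic constants $c,C>0$ do not depend on the mesh size.

**Assumption 2.1.** *The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex polytope. Moreover, $\nu>0$, $y_d\in L^2(\Omega)$, and $\psi\in W^{2,\infty}(\Omega)$ with $\psi\le0$ on $\Gamma$.*

We use the local quadratic means

$$[g]_r(x):=\Big(\frac1{|B_r|}\int_{B_r(x)}|g|^2\Big)^{1/2},$$

where functions given on $\Omega$ are extended by zero. Fubini's theorem gives $\|[g]_r\|_{L^2(\mathbb R^d)}=\|g\|_{L^2(\mathbb R^d)}$ and the second of the inequalities

$$[g]_r\le(s/r)^{d/2}[g]_s\quad(r\le s),\qquad [[g]_s]_r\le C[g]_{2\max\{r,s\}}\quad(r,s>0).\tag{2.1}$$

**2.2. Known results.** Since $\Omega$ is convex, the solution operator $(-\Delta)^{-1}$ of the Dirichlet problem is bounded from $L^2(\Omega)$ to $H^2(\Omega)\hookrightarrow C(\bar\Omega)$, see Grisvard [1985]. A cut-off argument and Caccioppoli's inequality yield the local version

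$$[D^2v]_r(x)\le C\big([\Delta v]_{2r}(x)+r^{-2}[v]_{2r}(x)\big).\tag{2.2}$$

It holds for all $v\in H^1(\Omega\cap B_{2r}(x))$ that have $\Delta v\in L^2$ and vanish on $\Gamma\cap B_{2r}(x)$.

The next lemma is classical, see Kinderlehrer and Stampacchia [1980].

**Lemma 2.2.** *The variational inequality in (P) has a Lipschitz continuous solution operator $S:H^{-1}(\Omega)\to H_0^1(\Omega)$. If $u\in L^2(\Omega)$, then $y=S(u)\in H^2(\Omega)$, and $\xi:=-\Delta y-u$ satisfies almost everywhere*

$$\xi\ge0,\qquad \xi=0\ \text{ on }\{y>\psi\},\qquad \xi=-\Delta\psi-u\ \text{ on }\{y=\psi\}.\tag{2.3}$$

Thus (P) amounts to minimizing $f(u):=J(S(u),u)$ over $L^2(\Omega)$.

## 3 Discretization

**Assumption 3.1.** *The meshes $\mathcal T_h$ form a shape-regular, quasi-uniform family of conforming simplicial triangulations of $\Omega$, with $h:=\max_T\operatorname{diam}T\le1/2$.*

Assumptions 2.1 and 3.1 are in force throughout. Let $V_h^0\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions. We denote the interior nodes by $x_i$, the nodal basis by $\varphi_i$, and the Lagrange interpolant by $I_h$. Put $K_h:=\{v_h\in V_h^0:v_h\ge I_h\psi\}$. The discrete state $y_h=S_h(u)\in K_h$ solves

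$$a(y_h,v_h-y_h)\ge(u,v_h-y_h)\qquad\forall v_h\in K_h.\tag{3.1}$$

Equivalently, $y_h\in K_h$ and

$$a(y_h,\varphi_i)=(u,\varphi_i)+\xi_i,\qquad\xi_i\ge0,\qquad\xi_i\,(y_h-\psi)(x_i)=0\qquad\forall i.\tag{3.2}$$

The operator $S_h:H^{-1}(\Omega)\to H_0^1(\Omega)$ is Lipschitz continuous uniformly in $h$. By Falk [1974],

$$\|S(u)-S_h(u)\|_{H^1(\Omega)}\le Ch\big(\|u\|+\|\psi\|_{H^2(\Omega)}\big).\tag{3.3}$$

The discrete control problem is

$$\min_{u\in L^2(\Omega)}f_h(u):=J(S_h(u),u).\tag{P$_h$}$$

Since $L^2(\Omega)$ embeds compactly in $H^{-1}(\Omega)$, the coercive functionals $f$ and $f_h$ are weakly sequentially lower semicontinuous. They therefore attain their minima on $L^2(\Omega)$ and on closed balls.

The following part of the discrete strong stationarity system is needed only for the lower bound.

**Lemma 3.2** (Meyer and Thoma [2013, Theorem 4.1]). *Let $u_h$ be a local solution of (P$_h$), with state $y_h$ and slack variables $\xi_i$. Then $p_h:=-\nu u_h$ lies in $V_h^0$, and $\xi_i\,p_h(x_i)=0$ for all $i$. Moreover, $a(p_h,\varphi_i)=(y_h-y_d,\varphi_i)$ whenever $y_h(x_i)>\psi(x_i)$.*

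## 4 Convergence analysis

Our starting point is the following estimate, which is proved in Appendix A.

**Theorem 4.1** (FE error for the obstacle problem). *Let $u=u_1+u_2$ with $u_1\in L^\infty(\Omega)$ and $u_2\in L^2(\Omega)$. Then*

$$\|S(u)-S_h(u)\|\le Ch^2|\log h|\big(\|u_1\|_{L^\infty(\Omega)}+\|\psi\|_{W^{2,\infty}(\Omega)}\big)+Ch\|u_2\|,$$

*where $C$ depends only on $\Omega$ and the mesh constants.*

For the rest of this section, $\bar u$ minimizes $f$ over a ball

$$U:=\{u\in L^2(\Omega):\|u-\bar u\|\le\varepsilon\},\qquad0<\varepsilon<\infty.$$

Let $T_Mu:=\max\{-M,\min\{u,M\}\}$. The next lemma shows that $f$ always grows quadratically in the part of the control that exceeds a fixed level.

**Lemma 4.2.** *There is $M>0$ such that $|\bar u|\le M$ a.e. and*

$$\tfrac\nu2\|u-T_Mu\|^2\le f(u)-f(\bar u)\qquad\forall u\in U.$$

*Proof.* We first note that, for $u,u'\in L^2(\Omega)$,

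$$|S(u)-S(u')|\le(-\Delta)^{-1}|u-u'|.\tag{4.1}$$

Indeed, let $v:=S(u)-S(u')-(-\Delta)^{-1}|u-u'|$. On $\{v>0\}$ we have $S(u)>\psi$, so $-\Delta v\le0$ there by (2.3). Testing with $v_+$ gives $v\le0$, and (4.1) follows by symmetry.

Now let $u\in U$, $u_1:=T_Mu$ and $u_2:=u-u_1$. Since $\|u_1\|\le\|\bar u\|+\varepsilon$, we have $(-\Delta)^{-1}|S(u_1)-y_d|\le C_1$ in $\Omega$, with $C_1$ independent of $u$ and $M$. We expand the squares in $J$ and use (4.1), the symmetry of $(-\Delta)^{-1}$, and $(u_1,u_2)=M\|u_2\|_{L^1(\Omega)}$. This gives

$$\begin{aligned}f(u)-f(u_1)&\ge\tfrac\nu2\|u_2\|^2+\nu(u_1,u_2)+\big(S(u_1)-y_d,S(u)-S(u_1)\big)\\&\ge\tfrac\nu2\|u_2\|^2+(\nu M-C_1)\|u_2\|_{L^1(\Omega)}.\end{aligned}$$

Choose $M\ge C_1/\nu$ so large that $T_M\bar u\in U$. Taking $u=\bar u$ shows that $T_M\bar u=\bar u$. As $T_M$ is nonexpansive, it maps $U$ into $U$. Hence $f(u_1)\ge f(\bar u)$, which proves the claim. □

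**Proposition 4.3.** *For all $u\in U$,*

$$|f_h(u)-f(u)|\le\tfrac12\big(f(u)-f(\bar u)\big)+Ch^2|\log h|.$$

*Proof.* The states $S(u)$ and $S_h(u)$ are bounded in $L^2(\Omega)$, uniformly in $u\in U$ and $h$. Theorem 4.1 with $u_1=T_Mu$ and Young's inequality give

$$|f_h(u)-f(u)|\le Ch^2|\log h|+Ch\|u-T_Mu\|\le Ch^2|\log h|+\tfrac\nu4\|u-T_Mu\|^2.$$

Now apply Lemma 4.2. □

This leads to the main result.

**Theorem 4.4.** *Let Assumptions 2.1 and 3.1 hold. Let $\bar u$ minimize $f$ over $U$, and let $\bar u_h$ be any minimizer of $f_h$ over $U$. Then*

$$0\le f(\bar u_h)-f(\bar u)\le Ch^2|\log h|,\qquad|f_h(\bar u_h)-f(\bar u)|\le Ch^2|\log h|.\tag{4.2}$$

*Suppose in addition that, for some $\gamma>0$,*

$$f(u)\ge f(\bar u)+\gamma\|u-\bar u\|^2\qquad\forall u\in U.\tag{4.3}$$

*Then $\bar u_h$ is a local solution of (P$_h$) for all small $h$, and*

$$\|\bar u_h-\bar u\|+\|S_h(\bar u_h)-S(\bar u)\|_{H^1(\Omega)}\le Ch|\log h|^{1/2}.\tag{4.4}$$

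*Proof.* From $f_h(\bar u_h)\le f_h(\bar u)$ and Proposition 4.3 we get

$$f(\bar u_h)-f(\bar u)\le|f(\bar u_h)-f_h(\bar u_h)|+|f_h(\bar u)-f(\bar u)|\le\tfrac12\big(f(\bar u_h)-f(\bar u)\big)+Ch^2|\log h|.$$

This is the first estimate in (4.2). The second follows by applying the proposition once more.

Under (4.3), the first estimate gives the bound for the controls. In particular, $\bar u_h$ is an interior point of $U$ for small $h$. The bound for the states follows from the Lipschitz continuity of $S_h$ and (3.3). □

Sufficient conditions for (4.3) can be found in Kunisch and Wachsmuth [2012] and in Christof and Wachsmuth [2019].

**Corollary 4.5.** *Under Assumptions 2.1 and 3.1, $|\min f_h-\min f|\le Ch^2|\log h|$. Every global solution $\bar u_h$ of (P$_h$) satisfies $f(\bar u_h)\le\min f+Ch^2|\log h|$.*

*Proof.* We have $\frac\nu2\|\bar u_h\|^2\le f_h(0)\le C$. So all discrete global solutions lie in one ball $U$ around a global solution of (P), and (4.2) applies. □

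## 5 An example attaining the rate

Let $\Omega=(0,1)^d$, $D:=(1/4,3/4)^d$ and $\nu=1$. We write $e_j$ for the unit vectors and $\hat x\in\mathbb R^2$ for the first two coordinates of $x$. Choose a convex $\chi\in C^\infty(\mathbb R)$ with $\chi(t)=\max\{t,0\}$ for $|t|\ge1/4$. Set

$$q(x):=\tfrac14|\hat x|^2-1,\qquad s(x):=-4\prod_{j=1}^d\sin(\pi x\cdot e_j),$$

$$\psi:=s+\chi(q-s),\qquad p:=\Delta\psi,\qquad y_d:=\psi+\Delta p-1.\tag{5.1}$$

These functions are smooth on $\bar\Omega$. Near $\Gamma$ we have $\psi=s$, so $\psi=p=0$ on $\Gamma$. In $D$ we have $\psi=q$, $p=1$ and $y_d=q-1$.

**Lemma 5.1.** *The control $\bar u:=-p$ satisfies $f(u)\ge f(\bar u)+\frac12\|u-\bar u\|^2$ for all $u\in L^2(\Omega)$.*

*Proof.* We have $S(\bar u)=\psi$ and $p=(1-\chi')\Delta s+\chi'+\chi''|\nabla(q-s)|^2\ge0$. For $y=S(u)$, integration by parts gives $(-\Delta p,y-\psi)=(p,u-\bar u+\xi)$. Hence

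$$f(u)-f(\bar u)=\tfrac12\|y-\psi\|^2+\tfrac12\|u-\bar u\|^2+(1,y-\psi)+(p,\xi),$$

and all terms are nonnegative. □

To define the meshes, let $n$ be a large integer and put

$$\tau:=1/n,\qquad m:=8\lceil(n^2\log n)^{1/4}\rceil,\qquad\ell:=m\tau.$$

Then $\ell^4$ is comparable to both $\tau^2\log m$ and $\tau^2|\log\tau|$.

Divide $[0,\ell]^2\times[0,1]^{d-2}$ into cubes of side $\tau$. Split each cube into the $d!$ simplices that share its diagonal of direction $(1,\dots,1)$. Extend this mesh by successive reflections in the hyperplanes $x\cdot e_j\in\ell\mathbb Z$, $j=1,2$, and restrict it to $\Omega$. All simplices are congruent, so Assumption 3.1 holds with $h=\sqrt d\,\tau$.

Each simplex $T$ is the convex hull of a path of $d$ orthogonal grid edges. The integral $\int_T|\nabla v_h|^2$ equals $\tau^{d-2}/d!$ times the sum of the squared differences of $v_h$ along these edges. Let $n_i$ be the number of diagonals of the planar mesh that end at $\hat x_i$, and put $\sigma_i:=(4+n_i)/6$. Counting simplices gives

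$$(1,\varphi_i)=\sigma_i\tau^d,\qquad a(v_h,\varphi_i)=\tau^{d-2}\sum_{j\sim i}a_{ij}\big(v_h(x_i)-v_h(x_j)\big).\tag{5.2}$$

The sum runs over the $2d$ grid neighbours. The weights are $a_{ij}=1$ in the directions $\pm e_1,\pm e_2$, and $a_{ij}=\sigma_i$ in the directions $\pm e_3$. By construction, $\sigma_i\in[2/3,4/3]$, with $\sigma_i=1$ if $\hat x_i\notin\ell\mathbb Z^2$ and $\sigma_i=4/3$ if $\hat x_i\in2\ell\mathbb Z^2$.

We need two facts from discrete potential theory.

- There is $\mathfrak a:\mathbb Z^2\to\mathbb R$ with $\mathfrak a(0)=0$, $\sum_{j\sim k}(\mathfrak a(j)-\mathfrak a(k))=\delta_{k0}$, and $\mathfrak a(k)=\frac1{2\pi}\log|k|+O(1)$ for $k\ne0$. See Lawler and Limic [2010, Section 4.4].
- On $\mathbb Z^d$ with edge weights in $[2/3,4/3]$, a nonnegative harmonic function on a cube has comparable values on the concentric cube of half the size, with a constant depending only on $d$. This follows by chaining from the Harnack inequality of Delmotte [1997].

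**Theorem 5.2.** *Let $d\in\{2,3\}$, and consider the data (5.1) with the meshes above. There is $c>0$ such that, for all large $n$, every local solution $u_h$ of (P$_h$) satisfies*

$$\|u_h-\bar u\|\ge c\,h|\log h|^{1/2},\qquad f(u_h)-f(\bar u)\ge c\,h^2|\log h|.$$

*Proof.* By Lemma 5.1 it suffices to prove the first bound. Put $v:=u_h-\bar u$ and assume that $\|v\|\le\epsilon\ell^2$. We derive a contradiction for a small fixed $\epsilon\in(0,1]$ and large $n$.

The cubes $x_*+(-\ell,\ell)^d$, $x_*\in2\ell\mathbb Z^d$, are disjoint, and at least $c\ell^{-d}$ of them have their closure in $D$. One of these, denoted by $Q$ with center $x_*$, satisfies

$$\|v\|_{L^2(Q)}\le C\epsilon\,\ell^{2+d/2}.\tag{5.3}$$

*Step (1): The state equation in $Q$.* On $Q$ the function $v=u_h+1$ is piecewise linear. An inverse estimate gives $\|v\|_{L^\infty(Q)}\le C\tau^{-d/2}\ell^{2+d/2}$, which tends to zero because $d<4$. Thus $p_h=1-v>0$ in $Q$, and $\xi_i=0$ there by Lemma 3.2.

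By (5.2), $a(I_hq,\varphi_i)=-\tau^d$. Hence $w_h:=y_h-I_h\psi\ge0$ solves

$$a(w_h,\varphi_i)=(v,\varphi_i)+(1-\sigma_i)\tau^d\qquad\text{for }x_i\in Q.\tag{5.4}$$

The last term equals $-\tau^d/3$ if $\hat x_i=\hat x_*$, and it vanishes at all other nodes of $Q$.

*Step (2): A cube without contact.* Let $z_h$ be the FE solution of the Poisson equation on $Q$ with right-hand side $v$ and zero boundary values. After scaling, $H^2$-regularity, the $L^2$-error estimate and an inverse estimate give

$$\|z_h\|_{L^\infty(Q)}\le C\ell^{2-d/2}\|v\|_{L^2(Q)}\le C\epsilon\,\tau^2\log m.$$

Define $g_h$ by the nodal values $\frac1{2\pi}\log m+C_0-\mathfrak a((\hat x_i-\hat x_*)/\tau)$. Here $C_0\ge0$ is independent of $n$ and so large that $g_h\ge0$ on $\bar Q$. By (5.2) and (5.4), the function

$$H_h:=w_h+\tfrac13\tau^2g_h-z_h$$

is discretely harmonic in $Q$. It is nonnegative on $\partial Q$, and hence in $Q$. Moreover, $H_h(x_*)\ge(\frac1{6\pi}-C\epsilon)\tau^2\log m$.

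Consider $Q':=x_*+\frac38\ell e_1+[-\ell/8,\ell/8]^d$. On this cube we have $g_h\le C$, and the Harnack inequality gives $H_h\ge cH_h(x_*)$. For small $\epsilon$ and large $n$ we conclude that

$$w_h\ge\tau^2\big((c-C\epsilon)\log m-C\big)>0\qquad\text{on }Q'.$$

*Step (3): The adjoint equation in $Q'$.* Since $q$ is convex, $y_h\ge I_hq\ge q=y_d+1$ in $Q$. Lemma 3.2 therefore gives $-a(v,\varphi_i)\ge(1,\varphi_i)$ for $x_i\in Q'$.

Let $\phi_h$ interpolate a fixed nonnegative smooth bump function, rescaled to have its support in $Q'$. Then $(1,\phi_h)\ge c\ell^d$, and $|a(\phi_h,\varphi_i)|\le C\tau^d\ell^{-2}$ by (5.2). With (5.3) we obtain

$$c\ell^d\le-a(v,\phi_h)\le C\ell^{-2}\tau^d\sum_{x_i\in Q}|v(x_i)|\le C\ell^{d/2-2}\|v\|_{L^2(Q)}\le C\epsilon\,\ell^d.$$

This is impossible for small $\epsilon$. □

**Remark 5.3.** By (5.2), these meshes satisfy the discrete maximum principle. For $d=2$ the example meets all hypotheses of Meyer and Thoma [2013, Corollary 6.7], so the rate $h^{1-\epsilon}$ there cannot be replaced by $h$. The example does not exclude the order $h$ on other mesh families or for the $H^1$-error of the state.

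## A $L^2$-error estimates for the obstacle problem

This appendix proves Theorem 4.1. We write

$$y:=S(u),\qquad y_h:=S_h(u),\qquad w:=y-\psi,$$

$$A:=\|u_1\|_{L^\infty(\Omega)}+\|\psi\|_{W^{2,\infty}(\Omega)},\qquad P:=|u|+\|\psi\|_{W^{2,\infty}(\Omega)}+|D^2y|.$$

Let $\omega_T$ be the union of the elements touching $T$. We measure the second derivatives of $y_h$ by a piecewise constant function $\eta$. On $T$, it equals $h^{-1}$ times the largest modulus of a jump of $\nabla y_h$ across an interior face of $T$. For every $Y\in H^2(\Omega)$, the scaled trace inequality gives

$$\|\eta\|_{L^2(T)}\le C\big(h^{-1}\|\nabla(Y-y_h)\|_{L^2(\omega_T)}+\|D^2Y\|_{L^2(\omega_T)}\big).\tag{A.1}$$

The following local bound takes the place of the discrete maximum principle.

**Lemma A.1.** *There is $L_0\ge1$ such that, for all $r\ge L_0h$ and $x\in\Omega$,*

$$[\eta]_r(x)\le C\sum_{j\ge0}8^{-j}\Big([P]_{2^jr}(x)+r^{-2}[y-y_h]_{2^jr}(x)\Big).$$

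*Proof.* Put $\lambda:=2/r$ and $\theta(x'):=\exp(-(1+|x'-x|^2/r^2)^{1/2})$. Then $0<\theta\le1$, $|\nabla\theta|\le\theta/r$ and $|D^2\theta|\le C\theta/r^2$. In particular, the values of $\theta$ are comparable on each $\omega_T$. Define

$$a_\lambda:=a+\lambda^2(\cdot,\cdot),\qquad|v|_\theta^2:=\|\theta\nabla v\|^2+\lambda^2\|\theta v\|^2,\qquad N:=\|\theta P\|+r^{-2}\|\theta(y-y_h)\|.$$

For $v,\phi\in H_0^1(\Omega)$ we have

$$a_\lambda(v,\theta^2v)\ge\tfrac12|v|_\theta^2,\qquad|a_\lambda(v,\phi)|\le|v|_\theta|\phi|_{1/\theta}.\tag{A.2}$$

*Step (1): An auxiliary obstacle problem.* Let $Y\in K$ solve

$$a_\lambda(Y,v-Y)\ge(u+\lambda^2y_h,v-Y)\qquad\forall v\in K.$$

Then $Y=S(u+\lambda^2(y_h-Y))\in H^2(\Omega)$. By (2.3), its multiplier $\zeta\ge0$ vanishes where $Y>\psi$. On $\{Y=\psi\}$ we have

$$\zeta=-\Delta\psi-u+\lambda^2(\psi-y_h)\le-\Delta\psi-u+\lambda^2(\psi-I_h\psi)\le CP.$$

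The difference $Z:=Y-y$ satisfies

$$-\Delta Z+\lambda^2Z=g:=\zeta-\xi+\lambda^2(y_h-y),\qquad\|\theta g\|\le CN.$$

Testing with $\theta^2Z$ gives $\lambda|Z|_\theta\le CN$, and therefore $\|\Delta(\theta Z)\|\le CN$. The $H^2$-estimate for $\theta Z$ now yields $\|\theta D^2Z\|\le CN$. Altogether,

$$\|\theta\zeta\|+\|\theta D^2Y\|+\|\theta D^2\psi\|\le CN.\tag{A.3}$$

*Step (2): A weighted energy estimate.* Put $e_h:=I_hY-y_h$ and $\phi_h:=I_h(\theta^2e_h)$. The nodal values of $y_h+\phi_h$ are convex combinations of those of $y_h$ and $Y$, so $y_h+\phi_h\in K_h$. Hence (3.1) gives

$$a_\lambda(Y-y_h,\phi_h)\le(\zeta,\phi_h).$$

We also have $\phi_h\le I_h(\theta^2(Y-\psi))\le C\theta^2I_h(Y-\psi)$ and $\zeta\,(Y-\psi)=0$. With (A.3) this implies

$$(\zeta,\phi_h)\le C\big(\theta^2\zeta,\ I_h(Y-\psi)-(Y-\psi)\big)\le Ch^2N^2.$$

On each element, $|D^2(\theta^2e_h)|\le C\theta^2(r^{-1}|\nabla e_h|+r^{-2}|e_h|)$. The interpolation estimates thus give

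$$|\theta^2e_h-\phi_h|_{1/\theta}\le C\tfrac hr|e_h|_\theta,\qquad|\phi_h|_{1/\theta}\le C|e_h|_\theta,\qquad|Y-I_hY|_\theta\le ChN.$$

By (A.2),

$$\begin{aligned}\tfrac12|e_h|_\theta^2&\le a_\lambda(e_h,\theta^2e_h-\phi_h)+a_\lambda(I_hY-Y,\phi_h)+a_\lambda(Y-y_h,\phi_h)\\&\le C\tfrac hr|e_h|_\theta^2+ChN|e_h|_\theta+Ch^2N^2.\end{aligned}$$

For large $L_0$ we infer that $|Y-y_h|_\theta\le ChN$. Now (A.1) and (A.3) give $\|\theta\eta\|\le CN$. The claim follows because $\theta\ge c$ on $B_r(x)$ and $\theta\le\exp(-2^{j-1})$ outside $B_{2^{j-1}r}(x)$. □

Let $L\ge\max\{L_0,16\}$ be a power of two, to be fixed later, and assume that $Lh\le1$. Until $L$ is fixed, all constants are independent of it. For $k\ge0$ and $x\in\Omega$ set

$$r_k:=2^kLh,\qquad c_k(x):=\min\Big\{1,\frac{\delta(x)+r_0}{r_k}\Big\},\qquad\bar c_k:=\sup_\Omega c_k\le\min\{1,C/r_k\}.$$

Then

$$c_0=1,\qquad c_k\le2^jc_{k+j},\qquad\sum_k\bar c_k\le C|\log h|,\qquad\sum_k\bar c_k(1+r_k^{-1})\le C/h.\tag{A.4}$$

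Next we reconstruct $y_h$. Choose balls $D_i=B_{ch}(x_i)\subset\operatorname{supp}\varphi_i$ and define

$$\tilde\xi:=\sum_i\frac{\xi_i}{|D_i|}\mathbf 1_{D_i}\ge0,\qquad\tilde y:=(-\Delta)^{-1}(u+\tilde\xi),\qquad z:=\tilde y-y.$$

The reconstruction error is controlled by

$$\mathcal E(x):=h^2\sum_{k\ge0}c_k(x)[R]_{r_k}(x)<\infty,\qquad R:=|u|+\eta.$$

**Lemma A.2.** *We have $|\tilde y-y_h|\le CL^{d/2}\mathcal E$ in $\Omega$.*

*Proof.* For $\phi\in W_0^{1,6/5}(\Omega)$, let $\Pi_h\phi\in V_h^0$ take the value $|D_i|^{-1}\int_{D_i}\phi$ at $x_i$. By (3.2), the slack variables cancel in

$$a(\tilde y-y_h,\phi)=(u,\phi-\Pi_h\phi)-a(y_h,\phi-\Pi_h\phi).$$

Elementwise integration by parts gives $|a(\tilde y-y_h,\phi)|\le C\sum_T\|R\|_{L^2(T)}\,\epsilon_T$, where

$$\epsilon_T:=\|\phi-\Pi_h\phi\|_{L^2(T)}+h^{1-d/2}\|\phi-\Pi_h\phi\|_{L^1(\partial T)}.$$

The mean over $D_i$ reproduces affine functions at $x_i$. The usual scaling argument, with Friedrichs' inequality at the boundary, therefore yields

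$$\epsilon_T\le Ch^{1-d/3}\|\nabla\phi\|_{L^{6/5}(\omega_T)},\qquad\epsilon_T\le Ch^2\|D^2\phi\|_{L^2(\omega_T)},\tag{A.5}$$

the latter if $\phi\in H^2(\omega_T)$.

Let $G$ be the Green function with pole $x$. It satisfies

$$0\le G(x')\le C\delta(x)|x'-x|^{1-d},\qquad|\nabla G(x')|\le C|x'-x|^{1-d}.\tag{A.6}$$

The first bound follows by comparison with a supporting half-space. For the second, see Grüter and Widman [1982, Theorem 3.3] and Fromm [1993, Proposition 1]. Thus $G\in W_0^{1,6/5}(\Omega)$. Since $\tilde y-y_h\in W_0^{1,6}(\Omega)$, we have $(\tilde y-y_h)(x)=a(\tilde y-y_h,G)$.

On the shell $\Omega_s:=\{x'\in\Omega:s/2\le|x'-x|\le3s\}$,

$$\|D^2G\|_{L^2(\Omega_s)}\le Cs^{-d/2}\min\{1,\delta(x)/s\}.\tag{A.7}$$

For $\delta(x)\le4s$, this follows from the first bound in (A.6) and from (2.2) on boundedly many balls of radius $s/8$. Otherwise it follows from the second bound and interior estimates for the harmonic function $\nabla G$.

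We now take $\phi=G$ and group the elements by their distance from $x$.

- If $\operatorname{dist}(x,T)\le4h$, then $\epsilon_T\le Ch^{2-d/2}$ by (A.5) and (A.6). These elements contribute at most $Ch^2[R]_{5h}(x)$.
- If $s<\operatorname{dist}(x,T)\le2s$ with $s=2^jh$, $j\ge2$, then $\omega_T\subset\bar\Omega_s$. By (A.5) and (A.7), these elements contribute at most $Ch^2\min\{1,\delta(x)/s\}[R]_{4s}(x)$.

By (2.1), the terms with radius at most $r_0$ sum to at most $CL^{d/2}h^2[R]_{r_0}(x)$. Each remaining term has $4s=r_k$ for some $k$ and is bounded by $Ch^2c_k(x)[R]_{r_k}(x)$. □

To handle corner and edge singularities we use a harmonic weight.

**Lemma A.3.** *There is a harmonic function $\Phi\in C^\infty(\bar\Omega)$, depending on $h$, such that $\Phi\ge c$, $\|\Phi\|\le C$, and $[\Phi]_r\le C\Phi$ in $\Omega$ for all $r>0$. Moreover, every $v\in H_0^1(\Omega)$ with $|\Delta v|\le1$ satisfies*

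$$[D^2v]_r\le C|\log h|\,\Phi\quad\text{in }\Omega\qquad\text{for all }r\ge h.$$

*Proof.* Let $e$ run over the $(d-2)$-dimensional faces of $\Omega$. In suitable polar coordinates $(\rho_e,\vartheta_e)$ around the affine hull of $e$, the domain lies in a wedge $|\vartheta_e|<\Theta_e/2$ with $\Theta_e<\pi$. Choose $\beta\in(0,1)$ and $\alpha$ such that $2-\beta<\alpha<\pi/\max_e\Theta_e$, and set

$$\Phi:=\sum_e\operatorname{Re}\big(\rho_e\exp(\mathrm i\vartheta_e)+h\big)^{-\beta}.$$

Each summand is harmonic and comparable to $(\rho_e+h)^{-\beta}$. Since $2\beta<2$, the mean of $\rho_e^{-2\beta}$ over any ball of radius $r$ is at most $Cr^{-2\beta}$. This gives the three properties of $\Phi$. For the last one, distinguish whether or not $2r\le\rho_e(x)+h$.

In $\Omega$ we have

$$-\Delta\big(\rho_e^{2-\beta}\cos\alpha\vartheta_e\big)=\big(\alpha^2-(2-\beta)^2\big)\rho_e^{-\beta}\cos\alpha\vartheta_e\ge c.$$

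The maximum principle yields $|v|\le C\rho^{2-\beta}$, where $\rho:=\min_e\rho_e$.

As $\Omega$ is a polytope, there is $\kappa>0$ such that $B_{2s}(x)$, with $s:=\kappa\rho(x)$, meets at most one facet. If $r\ge s$, then (2.2) gives $[D^2v]_r(x)\le C(1+r^{-\beta})\le C\Phi(x)$.

If $r<s$, extend $v$ to $B_{2s}(x)$ by odd reflection where necessary. The constant in the interior $W^{2,p}$-estimate is $O(p)$ for $p\ge2$, see the proof of Gilbarg and Trudinger [2001, Theorem 9.9]. With Hölder's inequality we get

$$[D^2v]_r(x)\le Cp\,(s/r)^{d/p}(1+s^{-\beta}).$$

Now choose $p=2+\log(s/r)\le C|\log h|$. □

By (2.3), we can write $y=y_1+y_2$ with $y_2:=(-\Delta)^{-1}(u_2\mathbf 1_{\{y>\psi\}})$ and $|\Delta y_1|\le CA$. Put

$$b:=|u_2|+|D^2y_2|,\qquad\text{so that}\qquad\|b\|\le C\|u_2\|.$$

Using Lemma A.3 on every scale would produce a squared logarithm. On interior scales we use instead the classical Harnack argument for growth away from the obstacle, cf. Caffarelli [1998].

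**Lemma A.4.** *In $\Omega$,*

$$\sum_kc_k[P]_{r_k}\le C\Big(A|\log h|\,\Phi+\sum_kc_k[b]_{r_k}+r_0^{-2}w\Big).$$

*Proof.* Fix $x$ and first suppose that $2r_k\le\delta(x)$. On $B_{2r_k}(x)$ write $w=w_0+w_1$, where $w_1$ is harmonic and $w_0$ has zero boundary values. By $H^2$-regularity and scaling,

$$r_k^{-2}\sup|w_0|+[D^2w_0]_{r_k}(x)\le C[\Delta w]_{2r_k}(x)\le C\big(A+[b]_{r_{k+1}}(x)\big).$$

Since $w\ge0$, also $w_1\ge0$. Harnack's inequality gives $|D^2w_1|\le Cr_k^{-2}w_1(x)$ on $B_{r_k}(x)$. Hence

$$[P]_{r_k}(x)\le C\big(A+[b]_{r_{k+1}}(x)+r_k^{-2}w(x)\big).$$

For these $k$ we have $c_k(x)=c_{k+1}(x)=1$, and there are at most $C|\log h|$ of them.

For the remaining $k$ we have $r_k\ge(\delta(x)+r_0)/3$, so their weights $c_k(x)$ have a bounded sum. Lemma A.3, applied to $y_1$, gives $[P]_{r_k}\le CA|\log h|\Phi+[b]_{r_k}$. Summing both groups proves the claim. □

We collect the terms that remain in

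$$W:=L^{d/2}h^2\Big(A|\log h|\,\Phi+\sum_k\bar c_k[b]_{r_k}\Big)+L^{d/2-2}\sum_k4^{-k}[z]_{r_k}.$$

Because $d\le3$, the factor $L^{d/2-2}$ tends to zero as $L\to\infty$.

**Lemma A.5.** *If $L$ is sufficiently large, then $-z\le CW$ on $\{y=\psi\}$ and $z\le CW$ on $\{\tilde\xi>0\}$.*

*Proof.* Apply Lemma A.1 with $r=r_k$, multiply by $c_k$, and sum over $k$. By (A.4),

$$\mathcal E\le Ch^2\sum_kc_k[P]_{r_k}+CL^{-2}\sum_k4^{-k}\big([z]_{r_k}+[\tilde y-y_h]_{r_k}\big).\tag{A.8}$$

For $x'\in B_{r_k}(x)\cap\Omega$ we have $c_j(x')\le2^{k+1}c_j(x)$. Minkowski's inequality and (2.1) give

$$[\mathcal E]_{r_k}\le Ch^2\sum_j\min\{1,2^{k+1}c_j\}\,[R]_{r_{\max\{j,k\}+1}}\le C(k+1)2^k\mathcal E.$$

In the last step we used $1\le2^{k+1}c_{k+1}$ for $j\le k$, and $c_j\le2c_{j+1}$ for $j>k$.

By Lemma A.2, the terms of (A.8) that contain $\tilde y-y_h$ thus sum to at most $CL^{d/2-2}\mathcal E$. For large $L$ they can be absorbed on the left. With Lemma A.4 we obtain

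$$L^{d/2}\mathcal E+Ah^2\le CW+CL^{d/2-2}w\qquad\text{in }\Omega.\tag{A.9}$$

On $\{y=\psi\}$ we have $w=0$ and $-z\le(\psi-I_h\psi)+(y_h-\tilde y)$. The first claim now follows from Lemma A.2 and (A.9).

If $\tilde\xi(x)>0$, then $x\in D_i$ for a node with $y_h(x_i)=\psi(x_i)$. The reflected point $x^*:=2x_i-x$ also lies in $D_i$, and $(y_h-\psi)(x^*)\ge-CAh^2$. Hence

$$\begin{aligned}(y_h-\psi)(x)&\le(y_h-\psi)(x)+(y_h-\psi)(x^*)-2(y_h-\psi)(x_i)+CAh^2\\&\le Ch^2\big(\|\eta\|_{L^\infty(\operatorname{supp}\varphi_i)}+A\big)\le C\big(L^{d/2}\mathcal E(x)+Ah^2\big).\end{aligned}$$

Lemma A.2 and (A.9) yield $z+w=\tilde y-\psi\le CW+CL^{d/2-2}w$ at $x$. Since $w\ge0$, the second claim follows once $CL^{d/2-2}\le1$. □

*Proof of Theorem 4.1.* We estimate $z$ in the norm

$$\|g\|_*:=\inf\big\{t+\|v\|_{H^1(\mathbb R^d)}:\ t\ge0,\ v\ge0,\ |g|\le t\Phi+v\text{ a.e. in }\Omega\big\}.$$

It is monotone, countably subadditive, and finite on $H_0^1(\Omega)$. Moreover, $\|g\|\le C\|g\|_*$.

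*Step (1): Local means.* We claim that

$$\|[g]_r\|_*\le C\|g\|_*,\qquad\|[g]_r\|_*\le C(1+r^{-1})\|g\|.\tag{A.10}$$

If $|g|\le t\Phi+v$, then $[g]_r\le Ct\Phi+[v]_r$ by Lemma A.3. Since $|\nabla[v]_r|\le[\nabla v]_r$, the first bound follows.

For the second, let $\chi$ be a Lipschitz cut-off function that equals one on $B_1(0)$ and vanishes outside $B_2(0)$. Then $v(x):=|B_r|^{-1/2}\|\chi((\cdot-x)/r)\,g\|$ satisfies $[g]_r\le v$ and $v+r|\nabla v|\le C[g]_{2r}$. This proves (A.10).

Together with (A.4), these bounds give

$$\|W\|_*\le CL^{d/2}\big(Ah^2|\log h|+h\|u_2\|\big)+CL^{d/2-2}\|z\|_*.\tag{A.11}$$

*Step (2): Comparison.* Let $t\ge0$ and $0\le v\in H^1(\mathbb R^d)$ satisfy $CW\le t\Phi+v$, with the constant of Lemma A.5. Define

$$\phi_\pm:=(\pm z-t\Phi-v)_+\in H_0^1(\Omega).$$

By that lemma, $\tilde\xi=0$ a.e. on $\{\phi_+>0\}$ and $\xi=0$ a.e. on $\{\phi_->0\}$. Since $-\Delta z=\tilde\xi-\xi$, it follows that $a(\pm z,\phi_\pm)\le0$. As $\Phi$ is harmonic,

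$$\|\nabla\phi_\pm\|^2=a(\pm z-t\Phi-v,\phi_\pm)\le\|\nabla v\|\,\|\nabla\phi_\pm\|.$$

Because $|z|\le t\Phi+v+\phi_++\phi_-$, we conclude that $\|z\|_*\le C\|W\|_*$. We now fix $L$ so large that Lemma A.5 holds and the last term of (A.11) can be absorbed. Then

$$\|z\|\le C\|z\|_*\le C\big(Ah^2|\log h|+h\|u_2\|\big).$$

*Step (3): Conclusion.* By (A.1) with $Y=y$ and by (3.3), we have $\|R\|\le C(A+\|u_2\|)$. Lemma A.2 and (A.4) give

$$\|\tilde y-y_h\|\le Ch^2\sum_k\bar c_k\|R\|\le Ch^2|\log h|\big(A+\|u_2\|\big).$$

Since $y-y_h=(\tilde y-y_h)-z$ and $h|\log h|\le1$, the theorem holds for $h\le1/L$. For $h>1/L$ it follows directly from (3.3). □
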